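# The attainable accuracy of four-precision FGMRES over all splittings of the preconditioner

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the factorization $P=M_LM_R$ of a fixed preconditioner limits the accuracy of split-preconditioned FGMRES in four precisions. The method is unrestarted and starts from zero, the preconditioner solves are backward stable, and rounding errors are worst-case in the standard model. We prove lower bounds that hold for every factorization, and matching upper bounds for one family of factorizations. Let $\kappa=\kappa(P)$ and let all precisions equal $u$. If $P$ is symmetric positive definite, $\|P^{-1/2}AP^{-1/2}-I\|\le 1/2$ and $u\kappa$ is small, then the best backward error that can be guaranteed is of order $u\kappa^{1/4}$. It is attained by $M_L=P^{3/4}$, $M_R=P^{1/4}$, and not by left, right or symmetric preconditioning. If $\|AP^{-1}-I\|\le1/2$ and $u\kappa^{3/2}$ is small, then the best backward and forward errors are of order $u\kappa^{1/2}$ and $u\kappa^{3/2}$. The lower bounds on the backward error persist when $A$, $M_L^{-1}$ and $M_R^{-1}$ are applied exactly.

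## 1. Introduction

Suppose that a nonsingular linear system

$$Ax=b,\qquad A\in\mathbb R^{n\times n},\quad b\neq0, \tag{1.1}$$

is to be solved by flexible GMRES (FGMRES) [14] with a fixed preconditioner $P$. Each factorization $P=M_LM_R$, which we call a *splitting*, leads to a system

$$\widehat A\tilde x=M_L^{-1}b,\qquad \widehat A=M_L^{-1}AM_R^{-1},\qquad x=M_R^{-1}\tilde x .$$

In exact arithmetic the search spaces depend on $P$ alone, and the splitting selects the norm in which the residual is minimized. Its effect on convergence is studied in [12, 15]. Our subject is its effect on the accuracy that can be reached in finite precision.

Paige, Rozložník and Strakoš [13] proved that unpreconditioned GMRES with modified Gram–Schmidt (MGS) is backward stable. Right-preconditioned FGMRES was analyzed by Arioli, Duff, Gratton and Pralet [2] and by Arioli and Duff [1]. Carson and Daužickaitė [7] extended that analysis to split preconditioning in four precisions and used their bounds to compare left, right and split preconditioning. They left open which gives the best forward error when the precisions cannot be raised.

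Later work includes a modular backward error framework [5], its refinement in [8], and a mixed precision analysis of the left, right and flexible variants [6]. Loss of accuracy under right preconditioning is discussed for GMRES in [11] and for LSQR in [9]. For preconditioned conjugate gradients, [3] gives a backward error bound with a factor $\kappa(P)^{1/2}$. To our knowledge, no earlier work gives a lower bound that covers all splittings.

There is a great deal of freedom here, since any nonsingular matrix can serve as $M_R$. One might hope that a good preconditioner always has some splitting for which FGMRES is backward stable. We show that this is false in the standard model of rounding errors, and we determine the best possible guarantee for two classes of good preconditioners. The main result is the lower bound, Theorem 2.3. It uses a fixed pair $(A,P)$ and allows the splitting to depend arbitrarily on $A$, $P$ and the precisions. The right-hand side and the rounding errors are then chosen adversarially.

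Section 2 states the bounds and draws consequences for the choice of precisions and splitting. Section 3 gives the matrices behind the lower bound, Section 4 treats triangular factors, and Section 5 concludes. The two theorems are proved in the appendices. We work with Algorithm 1, which is the method of [7] with $x_0=0$. We omit the convergence test and consider all iterates.

**Algorithm 1.** Split-preconditioned FGMRES, with the precision of each step in brackets.

1. Compute $r_0=M_L^{-1}b$ [$u_L$], then $\beta=\|r_0\|$ and $v_1=r_0/\beta$ [$u$].
2. For $k=1,\dots,n$:
   - Compute $z_k=M_R^{-1}v_k$ [$u_R$], $s=Az_k$ [$u_A$], and $w=w_k=M_L^{-1}s$ [$u_L$].
   - For $i=1,\dots,k$, set $h_{ik}=v_i^Tw$ and $w=w-h_{ik}v_i$. Set $h_{k+1,k}=\|w\|$ [$u$].
   - Compute $y^{(k)}=\arg\min_y\|\beta e_1-H_ky\|$ by Givens rotations, and $x_k=Z_ky^{(k)}$ [$u$]. Here $H_k=(h_{ij})\in\mathbb R^{(k+1)\times k}$ and $Z_k=[z_1,\dots,z_k]$.
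   - Stop if $h_{k+1,k}=0$. Otherwise set $v_{k+1}=w/h_{k+1,k}$ [$u$].

## 2. Finite precision analysis over all splittings

Norms are 2-norms, and bars mark computed quantities. We measure errors for the original system (1.1):

$$\mathrm{BE}(\bar x)=\frac{\|b-A\bar x\|}{\|b\|+\|A\|\|\bar x\|},\qquad \mathrm{FE}(\bar x)=\frac{\|x-\bar x\|}{\|x\|}.$$

We make two assumptions on the arithmetic.

- Each scalar operation in precision $u$ or $u_A$, including the square root, returns the exact result times $1+\delta$, where $|\delta|\le u$ or $|\delta|\le u_A$. This is the standard model [10, Section 2.2].
- Each preconditioner solve is backward stable. With perturbations that may change from solve to solve,

$$(M_L+\Delta_L)\,fl(M_L^{-1}s)=s,\qquad (M_R+\Delta_R)\,fl(M_R^{-1}v)=v,\qquad \|\Delta_L\|\le u_L\|M_L\|,\quad \|\Delta_R\|\le u_R\|M_R\| . \tag{2.1}$$

Dimensional factors of the solvers are absorbed in $u_L$ and $u_R$. Conversions between precisions would only change the constants below. A *run* is any execution of Algorithm 1 permitted by these assumptions. We write $c(n)$ for a sufficiently large polynomial in $n$.

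Define

$$\Gamma=\frac{\|M_L\|\|\widehat A\|\|M_R\|}{\|A\|}\ge1,\qquad \nu=\frac{\|M_RA^{-1}\|\|A\|}{\|M_R\|}\in[1,\kappa(A)],$$

$$\eta_B=(u+u_A)\kappa(M_R)+(u+u_L)\Gamma,\qquad \eta_F=u_A\kappa(M_R)+(u+u_L)\Gamma .$$

We begin with an upper bound for a general splitting. Its proof is in Appendix A.

**Theorem 2.1.** *Assume that*

$$c(n)\big(\nu\eta_B+u_R\kappa(M_R)\big)\le1 . \tag{2.2}$$

*Then every run has an iterate $\bar x_k$, $k\le n$, with*

$$\mathrm{BE}(\bar x_k)\le c(n)\eta_B,\qquad \|x-\bar x_k\|\le c(n)\kappa(A)\eta_F\|\bar x_k\| .$$

We apply this to two classes of pairs $(A,P)$, each with a parameter $K$.

- **Class (R):** $\|AP^{-1}-I\|\le1/2$. Put $P_L=I$, $P_R=P$ and $K=\kappa(P)$.
- **Class (S):** $P$ is symmetric positive definite and $\|P^{-1/2}AP^{-1/2}-I\|\le1/2$. Put $P_L=P_R=P^{1/2}$ and $K=\kappa(P)^{1/2}$.

With $G=(P_R^TP_R)^{1/2}$, consider the splittings

$$M_L=PG^{-\theta},\qquad M_R=G^\theta,\qquad 0\le\theta\le1 . \tag{2.3}$$

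For $1\le\alpha\le K$, set

$$B(\alpha)=(u+u_A)\alpha+(u+u_L)\frac K\alpha,\qquad F(\alpha)=K\Big(u_A\alpha+(u+u_L)\frac K\alpha\Big).$$

**Corollary 2.2.** *Let $(A,P)$ belong to either class, use the splitting (2.3), and put $\alpha=K^\theta$. Assume that*

$$c(n)\big(\kappa(P)B(\alpha)/\alpha+u_R\alpha\big)\le1 . \tag{2.4}$$

*Then every run has an iterate with $\mathrm{BE}(\bar x_k)\le c(n)B(\alpha)$. In class (R), this iterate also satisfies $\|x-\bar x_k\|\le c(n)F(\alpha)\|\bar x_k\|$.*

*Proof.* Write $P_R=WG$ with $W$ orthogonal, and let $A_0=P_L^{-1}AP_R^{-1}$. In both classes $\|A_0\|\le3/2$, $\|A_0^{-1}\|\le2$, $\|P\|/2\le\|A\|\le3\|P\|/2$, $\kappa(A)\le3\kappa(P)$ and $\|M_L\|\|M_R\|\le\|P\|$. Moreover,

$$\widehat A=G^{\theta-1}W^TA_0WG^{1-\theta},\qquad M_RA^{-1}=G^{\theta-1}W^TA_0^{-1}P_L^{-1}.$$

Hence $\kappa(M_R)=\alpha$, $\Gamma\le3K/\alpha$ and $\nu\le3\kappa(P)/\alpha$, and Theorem 2.1 applies. ∎

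The main result says that, in the worst case, every splitting is subject to the same tradeoff as the family (2.3). Its proof is in Appendix B.

**Theorem 2.3.** *There are absolute constants $c_0>0$ and $K_0$ such that, for every $K\ge K_0$, each of the classes (R) and (S) contains a pair $(A,P)$ of order $140$ with parameter $K$ and the following property. For every splitting $P=M_LM_R$ there is a number $\alpha\in[1,K]$, satisfying*

$$c_0K/\Gamma\le\alpha\le6\kappa(M_R), \tag{2.5}$$

*such that for all $u,u_A,u_L,u_R\in[0,1/2]$:*

1. *there are a right-hand side and a run in which every iterate has $\mathrm{BE}(\bar x_k)\ge c_0\min\{B(\alpha),1/K\}$;*
2. *there are a right-hand side and a run in which every iterate has $\mathrm{FE}(\bar x_k)\ge c_0\min\{F(\alpha),1\}$.*

*These runs end after at most four iterations with a zero least squares residual. In class (S), $A$ is symmetric positive definite.*

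Whatever the value of $\alpha$,

$$B(\alpha)\ge2\sqrt{(u+u_A)(u+u_L)K},\qquad F(\alpha)\ge2\sqrt{u_A(u+u_L)}\,K^{3/2}. \tag{2.6}$$

Combining this with the case $\theta=1/2$ of Corollary 2.2 gives the following.

**Corollary 2.4.** *Let $u_A=u_L=u$ and $\kappa=\kappa(P)$, and assume that $c(n)(u\kappa+u_R\sqrt K)\le1$.*

1. *In class (S), with $M_L=P^{3/4}$ and $M_R=P^{1/4}$, every run has an iterate with $\mathrm{BE}\le c(n)u\kappa^{1/4}$.*
2. *In class (R), if also $c(n)u\kappa^{3/2}\le1$, then with $M_R=(P^TP)^{1/4}$ every run has an iterate with $\mathrm{BE}\le c(n)u\kappa^{1/2}$ and $\mathrm{FE}\le c(n)u\kappa^{3/2}$.*

*For the pairs of Theorem 2.3, no splitting improves any of these three guarantees by more than an absolute constant factor.*

### 2.1. Comparison with existing bounds

For $x_0=0$, the dominant term in the bound of [7] for the original system is

$$(u+u_A\psi_A+u_L\psi_L)\,\frac{\|\bar Z_k\|\|M_R\bar x_k\|}{\|\bar x_k\|}\,\min\{\kappa(M_L),\kappa(M_L^{-1}A)\}, \tag{2.7}$$

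where $\psi_A$ and $\psi_L$ measure the errors in applying $M_L^{-1}A$. The a priori estimate of the middle factor is $\kappa(M_R)$. With this estimate, (2.7) is at least $u\min\{\kappa(P),\kappa(P^{-1}A)\}$ for every splitting. For the matrices of Section 3 that is of order $u\kappa$, compared with $u\kappa^{1/4}$ and $u\kappa^{1/2}$ in Corollary 2.4.

The gain comes from tracking errors in the original residual, so that the contributions of the two sides add. In (2.7) they multiply. In particular, $\kappa(M_L)$ does not occur in $\eta_B$. This is consistent with the left-preconditioned experiments of [7], where the backward error remains near $u$ for ill-conditioned $A$.

Neither of the last two factors in (2.7) can simply be dropped, however. Take the class (R) pair of Theorem 2.3, with $u_A=u_L=u_R=0$ and $u\kappa^2\le1$. By (2.5), right preconditioning has $\alpha$ of order $K$ and left preconditioning has $\alpha\le6$. Both therefore admit a backward error of order $u\kappa$. In the first case only the middle factor can account for it, and in the second only the last.

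### 2.2. Choosing the precisions

- **$u$.** By (2.6), the worst-case backward error is at least $c_0\min\{u\sqrt K,1/K\}$ even if $u_A=u_L=u_R=0$. When $1\ll K\ll1/u$, no choice of the other three precisions and of the splitting guarantees a backward error of order $u$.
- **$u_A$ and $u_L$.** The function $B$ is minimized at the point of $[1,K]$ nearest to $\sqrt{K(u+u_L)/(u+u_A)}$. Its minimum is of order
$$u+u_A+u_L+\sqrt{(u+u_A)(u+u_L)K}.$$
At this point $B(\alpha)/\alpha\le2(u+u_A+u_L)$, which simplifies (2.4). Inaccurate products with $A$ call for moving more of $P$ to the left, and inaccurate left solves call for moving more of it to the right.
- **$u_R$.** This precision enters only the hypotheses. For $\theta=1/2$ it suffices that $c(n)u_R\sqrt K\le1$.

### 2.3. Forward error

In class (R), Theorem 2.3 gives a worst-case answer to the forward error question of [7]. In uniform precision the splitting with $\theta=1/2$ is optimal, and its error $u\kappa^{3/2}$ still exceeds the level $u\kappa$ of a backward stable solver. Once $\kappa\ge u^{-2/3}$, every splitting of our pair admits a forward error bounded below by an absolute constant. For left and right preconditioning this happens already at $\kappa\ge u^{-1/2}$.

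If $u\kappa\ll1$, then (2.6) shows that guaranteeing a forward error of order $u\kappa$ requires $u_A=O(u/\kappa)$. By Theorem 2.1, right preconditioning achieves that error with such a $u_A$, provided that $c(n)u_R\kappa\le1$.

### 2.4. One-sided, symmetric, or balanced splitting

The quantities in Theorem 2.1 do not change when an orthogonal factor is moved from $M_L$ to $M_R$. Thus $\theta=1$ represents right preconditioning in class (R) and every symmetric splitting $M_L=M_R^T$ in class (S). Left preconditioning is $\theta=0$.

For the family (2.3), inequality (2.5) forces $\alpha$ to be of order $K^\theta$, so the upper and lower bounds match for each $\theta$. Table 1 lists the outcome. The entry for right preconditioning in class (S) is justified at the end of Appendix B.

**Table 1.** Orders of the worst-case errors when all precisions equal $u$, $\kappa=\kappa(P)$ and $c(n)u\kappa^2\le1$.

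| Splitting | BE, class (R) | FE, class (R) | BE, class (S) |
|---|---|---|---|
| left | $u\kappa$ | $u\kappa^2$ | $u\kappa^{1/2}$ |
| right | $u\kappa$ | $u\kappa^2$ | at least $u\kappa^{1/2}$ |
| symmetric | – | – | $u\kappa^{1/2}$ |
| balanced, $\theta=1/2$ (optimal) | $u\kappa^{1/2}$ | $u\kappa^{3/2}$ | $u\kappa^{1/4}$ |

## 3. Example: a preconditioner without a stable splitting

We now define the pairs of Theorem 2.3. Let $\mu_l=1+l/6$ for $l=1,2,3$, let $\gamma\ge1$, and put

$$\Lambda=\operatorname{diag}(\mu_1,\mu_2,\mu_3,1),\qquad Y=\begin{bmatrix}I_3&0\\-\mathbf 1^T&1/\gamma\end{bmatrix},\qquad Y^{-1}=\begin{bmatrix}I_3&0\\ \gamma\mathbf 1^T&\gamma\end{bmatrix},$$

where $\mathbf 1=(1,1,1)^T$. Since $4\gamma\le\kappa(Y)\le5\gamma$, for any $K\ge5$ we can choose $\gamma\in[K/5,K/4]$ with $\kappa(Y)=K$. Set

$$(A_4,P_4)=(\Lambda Y,\,Y)\ \text{ for class (R)},\qquad (A_4,P_4)=(Y^T\Lambda Y,\,Y^TY)\ \text{ for class (S)},$$

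$$A=Q(A_4\otimes I_{35})Q^T,\qquad P=Q(P_4\otimes I_{35})Q^T,$$

with $Q$ orthogonal. Because $\|\Lambda-I\|=1/2$, each pair belongs to its class and has parameter $K$. Also $\|A\|\le8$.

We choose $Q$, independently of $\gamma$, so that

$$|A_{ij}|\ge c_1>0\quad\text{for all } i,j\text{ and all }K\ge K_0 . \tag{3.1}$$

To see that this is possible, let $A_\infty$ be the limit of $A_4\otimes I_{35}$ as $\gamma\to\infty$. It has positive trace and is not a multiple of the identity. Each entry of $QA_\infty Q^T$ is therefore an analytic function of $Q\in SO(140)$ that does not vanish identically. For almost every $Q$ all entries are nonzero, and (3.1) follows for large $K_0$.

In both classes $T=P^{-1}A$ equals $Q(Y^{-1}\Lambda Y\otimes I_{35})Q^T$. Each unit vector $a\in\mathbb R^{35}$ defines an invariant subspace of $A$ and $P$, which we call a *copy*. It has the orthonormal basis

$$q_l=Q(e_l\otimes a)\quad(l=1,2,3),\qquad p=Q(e_4\otimes a).$$

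For every polynomial $\pi$,

$$\pi(T)q_l=\pi(\mu_l)\,q_l+\gamma\big(\pi(\mu_l)-\pi(1)\big)\,p,\qquad Tp=p . \tag{3.2}$$

The idea behind the lower bound is as follows. The vectors $z_j$ are orthonormal in the inner product defined by $M_R$. If that inner product gives $p$ little weight, then $x=\sum_j y_jz_j$ can involve severe cancellation. If it gives $p$ more weight, then the coupling $\gamma$ in (3.2) can appear in a sensitive entry of the Hessenberg matrix. Having many copies lets us separate these effects for an arbitrary $M_R$.

## 4. Example: triangular factors

Fractional powers of $P$ are expensive in general, but a diagonal scaling can replace them. Let $P=LDU$, with $D$ positive diagonal and $L,U$ triangular, and put $\kappa_0=\kappa(L)\kappa(U)$. Then $\kappa(D)\le\kappa_0\kappa(P)$ and $\|L\|\|D\|\|U\|\le\kappa_0\|P\|$.

- In class (R), take $M_L=LD^{1/2}$ and $M_R=D^{1/2}U$. Then $\widehat A=D^{-1/2}L^{-1}(AP^{-1})LD^{1/2}$, so both $\Gamma$ and $\kappa(M_R)$ are at most $3\kappa_0^{5/2}\kappa(P)^{1/2}$.
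- In class (S), with $U=L^T$, take $M_L=LD^{3/4}$ and $M_R=D^{1/4}L^T$. Then $\widehat A=D^{-1/4}A_1D^{1/4}$, where $A_1$ is orthogonally similar to $P^{-1/2}AP^{-1/2}$. Both $\Gamma$ and $\kappa(M_R)$ are at most $3\kappa_0^{5/4}\kappa(P)^{1/4}$.

Substitution satisfies (2.1). If $\kappa_0$ is bounded and (2.2) holds, these splittings therefore attain the optimal orders. They cost the same per iteration as the splitting $M_L=L$, $M_R=DU$ used in [7].

## 5. Concluding remarks

For two classes of good preconditioners, we have determined the best worst-case accuracy that a splitting can give FGMRES, in the parameter ranges stated above. Balancing the two sides reduces the amplification of the backward error from $K$ to $\sqrt K$, and no splitting does better. For positive definite preconditioners the balanced splitting is not the symmetric one.

The lower bounds limit every analysis based on the standard model. They use chosen rounding errors and a right-hand side adapted to the splitting. We do not claim that round-to-nearest arithmetic produces these errors or that they are typical, and we have not optimized the constants or the dimension. The results concern one cycle started from zero. Restarting with a recomputed residual can improve accuracy [1, 9] and is not covered.

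## Appendix A. Proof of Theorem 2.1

The division into stages follows [1, 2, 7]. The choice of the iteration $k$ by loss of orthogonality is the idea of [13], also used in [5, 8].

Here $\lesssim$ hides polynomials in $n$, and $\varepsilon=\nu\eta_B+u_R\kappa(M_R)$. By (2.2), a quantity $\lesssim\varepsilon$ may be assumed smaller than any fixed constant. The identities $\widehat A^{-1}=M_RA^{-1}M_L$ and $M_R^{-1}=A^{-1}M_L\widehat A$ give

$$u\kappa(\widehat A)\le u\nu\Gamma\le\varepsilon,\qquad \kappa(M_R)\le\kappa(A)\Gamma . \tag{A.1}$$

### A.1. Stage 1: Products and solves

We have $|\|\bar v_j\|-1|\lesssim u$. By (2.1),

$$\|\bar z_j\|\lesssim\|M_R^{-1}\|,\qquad \|M_R\bar z_j-\bar v_j\|\lesssim u_R\kappa(M_R). \tag{A.2}$$

Also $M_L\bar r_0=b+f_0$ and $M_L\bar w_j=A\bar z_j+f_j$, where

$$\|f_0\|\le u_L\|M_L\|\|\bar r_0\|,\qquad \|f_j\|\lesssim u_A\|A\|\|M_R^{-1}\|+u_L\|M_L\|\|\bar w_j\| . \tag{A.3}$$

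Since $\widehat A^{-1}\bar w_j=M_R\bar z_j+M_RA^{-1}f_j$, we get $\|\widehat A^{-1}\bar w_j-\bar v_j\|\lesssim\varepsilon(1+\|\bar w_j\|/\|\widehat A\|)$. As $\|\bar w_j\|/\|\widehat A\|\le\|\widehat A^{-1}\bar w_j\|$, this implies

$$\|\bar w_j\|\lesssim\|\widehat A\|,\qquad \|\widehat A^{-1}\bar w_j-\bar v_j\|\lesssim\varepsilon . \tag{A.4}$$

### A.2. Stage 2: MGS

Let $\bar W_k=[\bar w_1,\dots,\bar w_k]$, $C_k=[\bar r_0,\bar W_k]$, $R_k=[\bar\beta e_1,\bar H_k]$ and $\bar V_{k+1}=[\bar v_1,\dots,\bar v_{k+1}]$. If $\bar h_{k+1,k}=0$, set $\bar v_{k+1}=0$. For $t=(t_0;y)$ write $|t|_*=\bar\beta|t_0|+\|\widehat A\|\|y\|$. Then

$$\|C_kt-\bar V_{k+1}R_kt\|\lesssim u|t|_*,\qquad \big|\,\|C_kt\|-\|R_kt\|\,\big|\lesssim u|t|_* . \tag{A.5}$$

The first estimate follows by summing the MGS updates of each column.

The second is the Householder interpretation of MGS due to Björck and Paige [4]. We recall it to show that no rank assumption is needed. Let $\tilde v_i=\bar v_i/\|\bar v_i\|$, and let $\Pi_i$ be the reflection of $\mathbb R^{k+1}\times\mathbb R^n$ along $(-e_i;\tilde v_i)$, or the identity if $\bar v_i=0$. When $h_i=0$,

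$$\Pi_i(h;w)=\big(h+(\tilde v_i^Tw)e_i;\ w-(\tilde v_i^Tw)\tilde v_i\big).$$

Each MGS update of a column, and its final normalization, thus applies one reflection with relative error $\lesssim u$. The later reflections fix the computed result. So $\Pi_{k+1}\cdots\Pi_1(0;C_k)$ equals $(R_k;0)$ up to columnwise relative errors $\lesssim u$, which proves the estimate.

### A.3. Stage 3: Least squares

Write $\sigma_{\min}(V)=\min_{\|t\|=1}\|Vt\|$, and let $k$ be the first index with $\sigma_{\min}(\bar V_{k+1})<1/2$. The run reaches this index, $1\le k\le n$, and $\sigma_{\min}(\bar V_k)\ge1/2$. From (A.4), (A.5) and (A.1),

$$\sigma_{\min}(\bar W_k)\ge\sigma_{\min}(\widehat A)/3,\qquad \sigma_{\min}(\bar H_k)\ge\sigma_{\min}(\widehat A)/4 . \tag{A.6}$$

There is a $t\ne0$ with $\|R_kt\|\lesssim u|t|_*$. This is clear if $R_k$ is singular. Otherwise choose $t$ with $\|\bar V_{k+1}R_kt\|<\|R_kt\|/2$ and use (A.5). By (A.6) and (A.1) we have $t_0\ne0$, so we may take $t=(1;-y_*)$.

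Let $\operatorname{res}(y)=\|\bar\beta e_1-\bar H_ky\|$. Givens QR followed by back substitution returns the exact least squares solution $\bar y$ for a right-hand side and a matrix perturbed by $\lesssim u\bar\beta$ and $\lesssim u\|\bar H_k\|\lesssim u\|\widehat A\|$, respectively [10, Chapters 19 and 20]. Comparing $\bar y$ with $y_*$ in the perturbed problem gives

$$\operatorname{res}(y_*)+\operatorname{res}(\bar y)\lesssim uS,\qquad S=\bar\beta+\|\widehat A\|(\|y_*\|+\|\bar y\|).$$

Now $\bar\beta\le\operatorname{res}(\bar y)+\|\bar H_k\|\|\bar y\|$, and (A.6) gives $\|\widehat A\|\|y_*-\bar y\|\lesssim u\kappa(\widehat A)S$. Hence $S\lesssim\|\widehat A\|\|\bar y\|+\varepsilon S$, so $S\lesssim\|\widehat A\|\|\bar y\|$. With (A.5), we conclude that

$$\|\bar r_0\|\lesssim\|\widehat A\|\|\bar y\|,\qquad \|\bar r_0-\bar W_k\bar y\|\lesssim u\|\widehat A\|\|\bar y\| . \tag{A.7}$$

### A.4. Stage 4: Forming the iterate

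We have

$$b-A\bar Z_k\bar y=M_L(\bar r_0-\bar W_k\bar y)-f_0+\sum_j\bar y_jf_j .$$

By (A.3), (A.4) and (A.7), this vector has norm $\lesssim\eta_F\|A\|\|\bar y\|/\|M_R\|$.

Next, $\bar x_k=\bar Z_k\bar y+\delta x$ with $\|\delta x\|\lesssim u\|M_R^{-1}\|\|\bar y\|$. By (A.2), $\|M_R\bar x_k-\bar V_k\bar y\|\lesssim\varepsilon\|\bar y\|$, and so $\|\bar y\|\le3\|M_R\|\|\bar x_k\|$. Therefore

$$\|b-A\bar Z_k\bar y\|\lesssim\eta_F\|A\|\|\bar x_k\|,\qquad \|\delta x\|\lesssim u\kappa(M_R)\|\bar x_k\| .$$

The backward error bound follows because $\eta_B=\eta_F+u\kappa(M_R)$. The forward error bound follows because $u\kappa(M_R)\le\kappa(A)\eta_F$ by (A.1). ∎

## Appendix B. Proof of Theorem 2.3

We use the pairs of Section 3 and fix a splitting. A small absolute constant $\tau\in(0,1/2)$ is chosen in Stage 3. In the other stages, $c$ and $C$ denote positive constants that depend only on $\tau$ and $c_1$. Primes distinguish different copies. Coordinates always refer to the Euclidean orthonormal bases of the copies.

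### B.1. Stage 1: Test vectors

A *test vector* is a vector

$$x=q_i+\sum_{l=1}^3\xi_lq_l',$$

where the two copies come from orthogonal unit vectors $a,a'$, where $\|\xi\|\le1$, and where for each $l\ne i$ either $\xi_l=0$ or $|\xi_l|\ge\tau^2$. Thus $1\le\|x\|\le\sqrt2$. Let

$$\Omega=\{1,\mu_i\}\cup\{\mu_l:\xi_l\ne0\},\qquad m=|\Omega|\le4,\qquad \|\pi\|_\Omega=\max_\Omega|\pi| .$$

For every polynomial $\pi$,

$$c\|\pi\|_\Omega\le\|A\pi(T)x\|\le C\|\pi\|_\Omega,\qquad \|\pi(T)x\|\le C\gamma\|\pi\|_\Omega . \tag{B.1}$$

The last bound follows from (3.2). For the others, note that in class (R) the coordinates of $A\pi(T)\sum_l\xi_lq'_l$ are $\mu_l\pi(\mu_l)\xi_l$ and $-\pi(1)\sum_j\xi_j$. In class (S) they are $\mu_l\pi(\mu_l)\xi_l+\pi(1)\sum_j\xi_j$ and $-\pi(1)\sum_j\xi_j/\gamma$. The same formulas with $\xi=e_i$ apply to the unprimed copy. In either class, the unprimed coordinates bound $|\pi(1)|$ and $|\pi(\mu_i)|$, and the primed ones then bound the remaining values on $\Omega$.

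By (B.1), the space $\mathcal K=\{\pi(T)x\}$ has dimension $m$, and $\|Ae\|\ge c\|e\|/\gamma$ for $e\in\mathcal K$. For $b=Ax$ this yields

$$\mathrm{BE}(\bar x)\ge\frac c\gamma\min\{\|x-\bar x\|,1\}\qquad\text{for all }\bar x\in\mathcal K . \tag{B.2}$$

A polynomial of degree less than $m$ with $\pi(0)=1$ has $\|\pi\|_\Omega\ge c$, by Lagrange interpolation. Since $\|A\|\le8$, (B.1) also gives

$$\|x-\bar x\|\ge c\qquad\text{for all }\bar x\in\operatorname{span}\{Tx,\dots,T^{m-1}x\}. \tag{B.3}$$

### B.2. Stage 2: The exact process

Put $\langle v,w\rangle=(M_Rv)^T(M_Rw)$, with norm $\|\cdot\|_M$. Let $x$ be a test vector and $b=Ax$. Because $M_L^{-1}A=M_RT$, the exact vectors $z_j$ are obtained by orthonormalizing $Tx,T^2x,\dots$ in this inner product. The process ends at step $m$. With $Z=Z_m$ and $H$ the leading $m\times m$ part of $H_m$,

$$TZ=ZH,\qquad h_{ij}=\langle Tz_j,z_i\rangle,\qquad Hy=\beta e_1,\qquad x=Zy,\qquad y_j=\langle x,z_j\rangle .$$

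Define

$$\varphi(x)=\max_j\|y_jz_j\|,\qquad \chi(x)=\max_{i,j}\|h_{ij}y_jT^{-1}z_i\| .$$

The first quantity measures the cancellation in $Zy$ that appears in the upper bounds of [1, 2]. The second measures the sensitivity of the solution to a relative change in one entry of $H$. Both are unchanged by scaling $M_R$. From $x=\sum_jy_jz_j$ and $z_j=\sum_ih_{ij}T^{-1}z_i$ we get

$$\varphi(x)\ge1/4,\qquad \chi(x)\ge\varphi(x)/4 . \tag{B.4}$$

### B.3. Stage 3: A tradeoff for every inner product

**Lemma B.1.** *If $\tau$ is a sufficiently small absolute constant, then for every $\gamma\ge1$ and every nonsingular $M_R$ there are test vectors $x_{\rm I}$ and $x_{\rm II}$ with*

$$\min\{\varphi(x_{\rm I}),\gamma\}\;\chi(x_{\rm II})\ge\tau^6\gamma^2/4 .$$

*Proof.* The constants in $O(\cdot)$ are absolute and do not depend on $\tau$. If a test vector has $\varphi\ge\tau^3\gamma$, then by (B.4) it can serve as both $x_{\rm I}$ and $x_{\rm II}$. So assume that

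$$\varphi(x)<\tau^3\gamma\quad\text{for all test vectors } x. \tag{B.5}$$

*Step 1: Two copies in which $\gamma p$ dominates.* Requiring a new copy to be $M$-orthogonal to a given copy, with $a'\perp a$, imposes $16+1$ homogeneous linear conditions on $a'\in\mathbb R^{35}$. We can therefore choose three copies that are mutually orthogonal in both inner products.

Define the size of a copy as $N=\max\{\|q_1\|_M,\|q_2\|_M,\|q_3\|_M,\gamma\|p\|_M\}$, and mark a smallest copy with double primes. We claim that each of the other two satisfies

$$\|q_i\|_M\le\tau\gamma\|p\|_M,\qquad i=1,2,3. \tag{B.6}$$

Fix $i$ and $l\ne i$, and take $x=q_i+\xi q_l''$ with $\xi\in\{1/2,1\}$. Its $M$-orthogonal projection onto $\operatorname{span}\{Tx,T^2x\}$ is

$$y_1z_1+y_2z_2=r_1Tx+r_2T^2x$$

for some scalars $r_1,r_2$. By (B.5), this vector has Euclidean norm at most $2\tau^3\gamma$. By (3.2), its $p$ and $p''$ coordinates are

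$$\gamma(\mu_i-1)\big(r_1+(1+\mu_i)r_2\big),\qquad \xi\gamma(\mu_l-1)\big(r_1+(1+\mu_l)r_2\big).$$

Hence $r_1,r_2=O(\tau^3)$.

The polynomial $\rho_i(X)=X(1+\mu_i-X)/\mu_i$ vanishes at $0$ and equals $1$ at both $1$ and $\mu_i$. Thus $\rho_i(T)q_i=q_i$ and $\rho_i(T)x\in\operatorname{span}\{Tx,T^2x\}$. Since $\|Tx\|_M$ and $\|T^2x\|_M$ are $O(N)$,

$$\|q_i\|_M^2+\xi^2\langle q_l'',\rho_i(T)q_l''\rangle=\langle x,\rho_i(T)x\rangle=\langle r_1Tx+r_2T^2x,\rho_i(T)x\rangle=O(\tau^3N^2).$$

Combining the two values of $\xi$ gives $\|q_i\|_M^2=O(\tau^3N^2)$. So $\|q_i\|_M\le\tau N$ for all $i$, which forces $N=\gamma\|p\|_M$ and proves (B.6). We now discard the smallest copy.

*Step 2: Choosing the unprimed vector.* In each of the two copies, consider the $M$-distances from its three vectors $q_l$ to the span of its vector $p$. Let $\sigma>0$ be the largest of these six distances. Name the copies so that it is attained by an unprimed vector $q=q_i$. Write $\mu=\mu_i$ and $\rho=\rho_i$, and scale $M_R$ so that $\|p'\|_M=1$.

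Write $q=\lambda Tq+g$ with $\langle g,Tq\rangle=0$, and put $\omega=\|g\|_M$. By (3.2) and (B.6), $\|Tq\|_M=\gamma(\mu-1)\|p\|_M(1+O(\tau))$. Computing the area spanned by $q$ and $Tq$ in two ways gives $\omega\|Tq\|_M=\sigma\gamma(\mu-1)\|p\|_M$. Consequently,

$$\lambda=O(\tau),\qquad \omega=\sigma(1+O(\tau)),\qquad \omega\le\|q\|_M\le\|Tq\|_M .$$

Let $\psi(v)=\langle v,p'\rangle$, so that $|\psi(q_l')|\le\tau\gamma$. Let $w=\sum_l\xi_lq_l'$ and $\tilde w$ lie in $\operatorname{span}\{q_1',q_2',q_3'\}$, and let $\pi,\tilde\pi$ have degree at most three and coefficients $O(1)$. Then

$$\psi(\pi(T)w)=\gamma\sum_l\xi_l\big(\pi(\mu_l)-\pi(1)\big)+O(\tau\gamma\|w\|), \tag{B.7}$$

$$\langle\pi(T)w,\tilde\pi(T)\tilde w\rangle=\psi(\pi(T)w)\,\psi(\tilde\pi(T)\tilde w)+O(\omega^2\|w\|\|\tilde w\|). \tag{B.8}$$

The first follows from (3.2). The second holds because the $M$-distance from $\pi(T)w$ to $\operatorname{span}\{p'\}$ is $O(\sigma\|w\|)$.

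*Step 3: Choosing the primed vector.* For $|t|\le\min\{\omega,\tau^2\gamma\}$, define $w=w(t)=\sum_l\xi_lq_l'$ by

$$\psi(Tw)=0,\qquad \psi(\rho(T)w)=t,\qquad \psi(T\rho(T)w)=\tau\gamma . \tag{B.9}$$

By (B.7), this system reads $(J+O(\tau))\xi=(0,t/\gamma,\tau)^T$. The rows of $J$ are $(\pi(\mu_l)-\pi(1))_{l}$ for $\pi=X,\rho,X\rho$, so $J$ depends only on $i$. It is nonsingular, because a polynomial of degree at most three that vanishes at $0$ and is constant on $\{1,\mu_1,\mu_2,\mu_3\}$ is zero. Hence $\xi=\tau\xi^0+O(\tau^2)$, where $\xi^0=J^{-1}e_3$.

No entry of $\xi^0$ vanishes. Indeed, $\sum_l\xi_l^0(\pi(\mu_l)-\pi(1))=0$ for every quadratic $\pi$. If one entry were zero, the choices $\pi=(X-1)(X-\mu_l)$ would make the other two zero as well.

It follows that $x=x(t)=q+w(t)$ is a test vector, with $\|w\|=O(\tau)$. The map $t\mapsto w(t)$ is affine, and its derivative satisfies $\|\dot w\|=O(1/\gamma)$ and $\psi(T\dot w)=0$. In particular, $\psi(w(t))=\psi(w(0))+O(\tau|t|)$.

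*Step 4: The second basis vector.* The vector $z_2$ is a multiple of

$$f=\rho(T)x-\tilde\lambda Tx,$$

where $\tilde\lambda$ is determined by $\langle f,Tx\rangle=0$. Since $\rho(T)q-\lambda Tq=g$ and the copies are $M$-orthogonal,

$$\tilde\lambda=\lambda+\epsilon,\qquad \epsilon=\frac{\langle(\rho(T)-\lambda T)w,\,Tw\rangle}{\|Tq\|_M^2+\|Tw\|_M^2}.$$

By (B.8) and $\psi(Tw)=\psi(T\dot w)=0$, the numerator is $O(\tau^2\omega^2)$, and the $t$-derivatives of the numerator and denominator are $O(\omega^2/\gamma)$. The denominator is at least $\|Tq\|_M^2\ge\omega^2$. Therefore

$$\epsilon\|Tq\|_M^2=O(\tau^2\omega^2),\qquad \epsilon=O(\tau^2),\qquad \tilde\lambda=O(\tau),\qquad d\tilde\lambda/dt=O(1/\gamma). \tag{B.10}$$

Split $f=\tilde g+f'$ into its parts in the two copies:

$$\tilde g=q-\tilde\lambda Tq=g-\epsilon Tq,\qquad f'=(\rho(T)-\tilde\lambda T)w .$$

By (B.10), $\langle Tq,\tilde g\rangle=O(\tau^2\omega^2)$, and both $\langle\tilde g,\tilde g\rangle$ and $\langle q,\tilde g\rangle$ equal $\omega^2(1+O(\tau))$. As $T^2q=(1+\mu)Tq-\mu q$, it follows that $\langle T\tilde g,\tilde g\rangle=O(\tau\omega^2)$.

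For the primed part, (B.9) gives $\psi(f')=t$ and $\psi(T^2w)=-\mu t$, so $\psi(Tf')=\tau\gamma+\tilde\lambda\mu t$. Adding the two parts, and using (B.8) and $|t|\le\omega$, we obtain

$$\begin{aligned}
\langle f,f\rangle&=\omega^2+t^2+O(\tau\omega^2),\\
\langle x,f\rangle&=\omega^2+t\,\psi(w(0))+O(\tau\omega^2),\\
\langle Tf,f\rangle&=\tau\gamma t+O(\tau\omega^2).
\end{aligned} \tag{B.11}$$

Let $t_*=\pm\min\{\omega,\tau^2\gamma\}$, with the sign chosen so that $t_*\psi(w(0))\ge0$. For $t\in\{t_*/2,t_*\}$, (B.11) gives

$$y_2z_2=\vartheta f,\qquad \vartheta=\langle x,f\rangle/\langle f,f\rangle\ge1/3 . \tag{B.12}$$

*Step 5: A lower bound for $\varphi$.* Since $\psi(f')=t$, the $p'$ coordinate of $f$ is

$$t-\sum_l\xi_l\big(\rho(\mu_l)-\tilde\lambda\mu_l\big)\psi(q_l').$$

The derivatives of $\xi_l$ and $\tilde\lambda$ are $O(1/\gamma)$, and $|\psi(q'_l)|\le\tau\gamma$. So this coordinate has derivative $1+O(\tau)$, and its modulus is at least $|t_*|/5$ at one of the points $t_*/2$ and $t_*$.

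Let $x_{\rm I}$ be the test vector at that point. By (B.12), $\varphi(x_{\rm I})\ge|t_*|/15$. Then (B.5) gives $|t_*|<15\tau^3\gamma<\tau^2\gamma$, and hence

$$|t_*|=\omega<\tau^2\gamma,\qquad \omega/15\le\varphi(x_{\rm I})<\gamma .$$

*Step 6: A lower bound for $\chi$.* Let $x_{\rm II}=x(t_*)$. By (B.11),

$$|h_{22}|=\frac{|\langle Tf,f\rangle|}{\langle f,f\rangle}\ge\frac{\tau\gamma}{6\omega}.$$

The vector $T^{-1}f=\big((1+\mu)/\mu-\tilde\lambda\big)x_{\rm II}-Tx_{\rm II}/\mu$ has $p$ coordinate $-\gamma(\mu-1)/\mu$, of modulus at least $\gamma/7$. With (B.12),

$$\chi(x_{\rm II})\ge|h_{22}|\,\vartheta\,\|T^{-1}f\|\ge\frac{\tau\gamma^2}{126\,\omega}.$$

Thus $\varphi(x_{\rm I})\chi(x_{\rm II})\ge\tau\gamma^2/1890\ge\tau^6\gamma^2/4$. ∎

Fix such a $\tau$ and set $\alpha=\min\{4\varphi(x_{\rm I}),\gamma\}\in[1,K]$. Then

$$\varphi(x_{\rm I})\ge\alpha/4,\qquad \chi(x_{\rm II})\ge c\gamma^2/\alpha . \tag{B.13}$$

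We check (2.5). Since $|y_j|\le\sqrt2\|M_R\|$, we have $\varphi\le\sqrt2\kappa(M_R)$, which gives the upper bound. Since $AT^{-1}z_i=M_Lv_i$ and $\|e\|\le C\gamma\|Ae\|$ on $\mathcal K$, we have $\chi\le C\gamma\Gamma$. With (B.13), this gives the lower bound.

### B.4. Stage 4: The rounding errors

Consider a run whose errors leave $\beta$ and all the vectors $v_i,z_i$ unchanged, but replace $H$ by $H+\delta de_j^T$. It still ends at step $m$. Put $d_*=e_j^TH^{-1}d$. If $1+\delta d_*\neq0$, the final least squares residual is zero, and the Sherman–Morrison formula gives

$$x-\bar x_m=\frac{\delta y_j}{1+\delta d_*}\,T^{-1}Zd .$$

If all $|\delta|\le\delta_0$ are permitted, choose $\delta=\pm\delta_0/(1+\delta_0|d_*|)$ with $\delta d_*\le0$. Then $1+\delta d_*=1/(1+\delta_0|d_*|)$, and we have the exact identity

$$\|x-\bar x_m\|=\delta_0|y_j|\,\|T^{-1}Zd\| . \tag{B.14}$$

We describe four runs. In each, every operation not mentioned is exact.

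*(a) Errors in MGS.* Take $b=Ax_{\rm II}$, let $(i,j)$ attain $\chi(x_{\rm II})$, and let $|\delta|\le u/2$.

- If $i\le j$, the last operation of the inner product for $h_{ij}$ contributes a factor $1+\delta$. Each multiplication in $\bar h_{ij}v_i$ contributes $(1+\delta)^{-1}$, which is within $u$ of $1$.
- If $i=j+1$, the square root for $h_{j+1,j}$ and each division that forms $v_{j+1}$ contribute $1+\delta$.

In both cases the vectors remain exact and $d=h_{ij}e_i$. By (B.13) and (B.14), $\|x-\bar x_m\|\ge cu\gamma^2/\alpha$.

*(b) An error in a left solve.* With the same $b,i,j$, let the solve at step $j$ return $\bar w_j=w_j+\delta h_{ij}v_i$, where $|\delta|\le u_L/2$. Since $|h_{ij}|\le\|w_j\|\le2\|\bar w_j\|$, assumption (2.1) holds with

$$\Delta_L=-\delta h_{ij}M_Lv_i\bar w_j^T/\|\bar w_j\|^2 .$$

Again $d=h_{ij}e_i$, and $\|x-\bar x_m\|\ge cu_L\gamma^2/\alpha$.

*(c) An error in a product with $A$.* Take $x=x_{\rm I}$ and $b=Ax$, and let $j$ attain $\varphi(x)$. Errors in the multiplications can add to $Az_j$ any vector bounded componentwise by $u_A|A||z_j|$. By (3.1), this includes every vector of norm at most $c_1u_A\|z_j\|$. As $\|ATx\|\le C$ by (B.1), we may add $\delta ATx$ for

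$$|\delta|\le\delta_0=c\min\{u_A,1/\gamma\}\|z_j\| .$$

This adds $\delta M_RT^2x$ to $w_j$. Since $T^2x=\beta Tz_1$, we have $d=\beta He_1$, which is supported on the first two entries.

For $j\ge2$, the remainder after orthogonalization is unchanged. For $j=1$, it is multiplied by $1+\delta\beta$, and $|\delta\beta|\le c\|Tx\|/\gamma\le1/2$ for small $c$. So the vectors remain exact in both cases. Finally, $T^{-1}Zd=Tx$ has norm at least $\gamma/6$, and (B.14) gives $\|x-\bar x_m\|\ge c\min\{u_A\gamma\alpha,1\}$.

*(d) An error in forming the iterate.* With $b$ and $j$ as in (c), some entry $l$ of $y_jz_j$ has modulus at least $\varphi(x_{\rm I})/\sqrt{140}$. Commit a relative error $u$ in that one multiplication when forming $\bar x_m$. Then $x-\bar x_m$ is a multiple of $e_l$ of norm at least $cu\alpha$. Since $\|Ae_l\|\ge c_1$, we obtain $\mathrm{BE}(\bar x_m)\ge c\min\{u\alpha,1\}$.

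In all four runs, the earlier iterates lie in $\operatorname{span}\{Tx,\dots,T^{m-1}x\}$. By (B.2) and (B.3), they have $\mathrm{FE}\ge c$ and $\mathrm{BE}\ge c/\gamma$.

Recall that $K/5\le\gamma\le K/4$. The worst of runs (a)–(c) proves the second assertion of the theorem. In these three runs $\bar x_m\in\mathcal K$, so (B.2) turns their forward errors into backward errors. The worst of runs (a)–(d) then proves the first assertion. ∎

It remains to justify the entry of Table 1 for right preconditioning in class (S). There $M_R=P$, and every copy has $\|q_l\|_M\ge\sqrt6$ and $\gamma\|p\|_M\le2$. So (B.6) fails, and therefore (B.5) fails. The proof of Lemma B.1 then gives $\varphi(x_{\rm I})\ge\tau^3\gamma$, and $\alpha$ is of order $K$.
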